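# Self-Orthogonal Codes for Distributed Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two separate encoders observe correlated matrices $\mathbf A,\mathbf B\in\mathbb F_q^{m\times l}$, and a receiver wants $\mathbf A^\intercal\mathbf B$. We give a coding scheme for arbitrary sources, built on a self-orthogonal code. Our main application takes $\mathbf A$ uniform and $\mathbf B=\mathbf A+\mathbf Y$, where $\mathbf Y$ is independent of $\mathbf A$ and has i.i.d. entries with a fixed full-support law of $q$-ary entropy $h$. Over every finite field, and for $l=o(m)$, the scheme has sum rate $ml(h+\max\{h,1/2\}+o(1))$. For $h\ge 1/2$ this meets the Han–Kobayashi converse, so the optimal sum rate is $(2h+o(1))ml$, the rate needed to compute $\mathbf B-\mathbf A$. We also prove two converses for a receiver that must output both the product and the difference. For that task, with $2\le l=o(m)$, the sum rate $(2h+o(1))ml$ is achievable if and only if $h\ge1/2$. If $h>1/2$, $l$ is fixed and the noise law has no vanishing Fourier coefficient, the optimum for that task is $2mlh+2l^2+O(1/m)$.

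**Index Terms.** Distributed computation, Körner–Marton coding, distributed matrix multiplication, self-orthogonal codes, converse bounds.

## I. Introduction

When the two factors of a matrix product are stored at different nodes, the product has a communication cost as well as an arithmetic one. A common case is that of tall matrices, with many samples and few features, whose cross-correlation matrix is wanted at a third node.

Correlation between the factors lowers this cost. Slepian–Wolf coding [3] avoids sending the shared information twice, but still delivers both sources. For the difference of symmetric sources, Körner–Marton coding [4] does better: each encoder pays only the conditional entropy of its source given the other. Malak [1], [2] studied how much of this saving survives for the product $\mathbf A^\intercal\mathbf B$. For entrywise correlated binary sources, the bounds in [1] differ by a factor that depends on the correlation. We remove this factor for tall matrices whenever the noise has at least half of its maximal entropy, and we reduce it otherwise.

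### A. Main Contributions of this Work

Let $R^\Sigma$ be the optimal sum rate for computing $\mathbf A^\intercal\mathbf B$. Let $R^\Sigma_+\ge R^\Sigma$ be the optimal sum rate when $\mathbf Y=\mathbf B-\mathbf A$ is also required. All items but the first concern the *elementwise model* described in the abstract (Definition 2).

- **A structured code for arbitrary sources.** For every source law and every self-orthogonal code $\mathcal C\subset\mathbb F_q^m$, we show $R_+^\Sigma\le 2H(\mathbf Y)+2l^2+\Delta(\mathcal C)$ (Theorem 1). Here $\Delta(\mathcal C)$ measures how far $\mathbf Y$ is from uniform modulo $\mathcal C$.

- **The first-order optimal sum rate over every field.** For $h\ge1/2$ and $l=o(m)$, we obtain $R^\Sigma=(2h+o(1))ml$. For $h>1/2$ and every $l$, the gap is additive (Corollary 1):
$$2mlh\le R^\Sigma\le 2mlh+2l^2+O(le^{-cm}),\qquad c>0 .$$

- **Gains for strongly correlated sources.** For $h<1/2$ and $l=o(m)$, we save $(1/2-o(1))ml$ over Slepian–Wolf coding (Theorem 2). For fixed $l$, a second scheme has a ratio to the converse that tends to one when $m\to\infty$ and then the noise vanishes (Proposition 2).

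- **Converse results.** For $h<1/2$ and $l\ge2$, the rate $R^\Sigma_+$ exceeds $2mlh$ by a constant times $ml$ (Theorem 3). For fixed $l$ and noise with no vanishing Fourier coefficient, the term $2l^2$ is necessary for $R_+^\Sigma$ as $m\to\infty$ (Theorem 4). Both bounds hold for arbitrary encoders.

We do not determine $R^\Sigma$ for tall matrices with $l\ge2$ and fixed $h<1/2$.

### B. Related Work and Connections to the State of the Art

*a) Coding for computing.* Ahlswede and Han [5] combined the schemes of [3] and [4]. Han and Kobayashi [6] proved the lower bounds that we match. Even for the binary sum, general source laws are hard to treat [7], [8]. Zamir [9] gave a sum-product function for which the Körner–Marton rate is not achievable.

*b) Distributed matrix multiplication.* The closest work is [1], whose revised version we follow for numbering. Its Theorem 3 applies Ahlswede–Han coding after cutting each matrix into an upper and a lower half. Our identity (1) is the identity behind that theorem, written in a general basis. The gain comes from the choice of basis. For entrywise correlated sources, the split in [1] adds independent blocks to each other. Ours makes the linear code act on the noise alone.

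For binary sources, the best ratio to the converse stated in [1, Prop. 9] is $(1+3h)/(4h)$ for $h\ge1/2$ and $5/(8h)$ for $h<1/2$. For $l=o(m)$, our limiting ratios are $1$ and $(1+2h)/(4h)$. The tightness statement [1, Cor. 5] concerns independent uniform sources as $q\to\infty$. It holds only for $m\le l$, as Remark 2 explains.

*c) Tools from other areas.* Self-dual codes are used for multiplication in secret sharing [10]. Lemma 2 is a leftover-hash bound in the style of [11], and Yan and Ling [12] proved smoothing results for binary self-dual codes. Proposition 2 combines function embedding [13] with the recovery of mismatched symbols, as in mismatch sketches [14]. Theorem 3 draws on the Cauchy–Schwarz method of [15] and on the symmetry argument of [16].

### C. Organization

Section II states the problem. Section III gives the codes, and Section IV gives the converses and optimality gaps. Section V lists what remains open.

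**Notation.** Entropies and rates are in $q$-ary units, and $x^+=\max\{x,0\}$. We write $x\cdot y=\sum_i x_iy_i$, and $\mathrm{wt}$ is the Hamming weight. A subspace $\mathcal C$ is *self-orthogonal* if $\mathcal C\subseteq\mathcal C^\perp$. The $j$-th column of $\mathbf Y$ is $\mathbf Y_j$, and $\mathbf Y_{<j}$ lists the earlier columns. We fix a nontrivial additive character $\chi$ of $\mathbb F_q$, and put $\widehat Q(\xi)=\sum_yQ(y)\chi(\xi\cdot y)$ for a law $Q$. Averages such as $\mathbb E_x$ over a vector space are uniform, and $\|F\|^2=\mathbb E_x|F(x)|^2$.

## II. System Model and Problem Statement

The pairs $(\mathbf A(i),\mathbf B(i))$, $1\le i\le n$, are i.i.d. copies of a pair $(\mathbf A,\mathbf B)$ of matrices in $\mathbb F_q^{m\times l}$. Put
$$\mathbf D=\mathbf A^\intercal\mathbf B,\qquad \mathbf Y=\mathbf B-\mathbf A .$$
The encoders send $M_1=f_1(\mathbf A^n)$ and $M_2=f_2(\mathbf B^n)$.

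**Definition 1 (Achievable rates).** The pair $(R_1,R_2)$ is achievable if there are codes in which $M_i$ takes at most $q^{nR_i+o(n)}$ values and the receiver recovers $\mathbf D^n$ with error probability tending to zero. The least achievable value of $R_1+R_2$ is $R^\Sigma$. In the *extended task* the receiver must recover $(\mathbf Y^n,\mathbf D^n)$, and the least sum rate is $R_+^\Sigma$.

The extended task is itself a matrix multiplication problem, for block unitriangular sources:
$$\begin{bmatrix}I&-\mathbf A^\intercal&0\\0&I&-\mathbf A\\0&0&I\end{bmatrix}\begin{bmatrix}I&\mathbf B^\intercal&0\\0&I&\mathbf B\\0&0&I\end{bmatrix}=\begin{bmatrix}I&\mathbf Y^\intercal&-\mathbf D\\0&I&\mathbf Y\\0&0&I\end{bmatrix}.$$

**Definition 2 (Source models).** The sources are *additive* if $\mathbf A$ is uniform, and $\mathbf Y$ is independent of $\mathbf A$ and has full support. They follow the *elementwise model* if, in addition, the entries of $\mathbf Y$ are i.i.d. with a law $P$ on $\mathbb F_q$. We then put
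$$h=H(P),\qquad p=1-P(0),\qquad \rho=\max_{\xi\ne0}|\widehat P(\xi)|<1 .$$

For additive sources, $\mathbf B$ is also uniform and independent of $\mathbf Y$. For $q=2$, the elementwise model consists of i.i.d. doubly symmetric binary pairs, as in [1].

Rates are defined in the limit $n\to\infty$ for given $m$ and $l$. When we then let $m$ grow, $q$ and $P$ stay fixed. Implied constants depend only on $q$ and $P$, and also on $l$ when $l$ is said to be fixed.

## III. Achievability

We first give a code for arbitrary sources, which has a self-orthogonal subspace as a parameter. We then choose the subspace, and finally treat very small noise.

### A. Structured Codes for Arbitrary Sources

**Lemma 1 (Ahlswede–Han coding [5]).** Let $S_1,X_1$ be functions of $\mathbf A$ and let $S_2,X_2$ be functions of $\mathbf B$, with $X_1,X_2$ in one finite vector space. Put $K=H(X_2-X_1\mid S_1,S_2)$. The receiver can recover $(S_1,S_2,X_2-X_1)$ whenever
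$$R_1\ge H(S_1|S_2)+K,\quad R_2\ge H(S_2|S_1)+K,\quad R_1+R_2\ge H(S_1,S_2)+2K .$$

*Proof.* Convey $(S_1^n,S_2^n)$ by Slepian–Wolf coding. The receiver then has a list of at most $q^{n(K+\epsilon)}$ sequences that contains $X_2^n-X_1^n$ with high probability. Both encoders apply the same uniformly random linear map, of rate $K+2\epsilon$, to their sequences $X_i^n$, and the receiver subtracts the results. Some wrong list element has the same image with probability $O(q^{-n\epsilon})$. Fix a good map and let $\epsilon\to0$. ∎

Let $G_1,G_2\in\mathbb F_q^{m\times k}$ have rank $k$ and satisfy $G_1^\intercal G_2=0$. Fix a complement of each column space. There are unique decompositions
$$\mathbf A=\mathbf E_1+G_1\mathbf X_1,\qquad \mathbf B=\mathbf E_2+G_2\mathbf X_2$$
in which the columns of $\mathbf E_i$ lie in the $i$-th complement. Define
$$\mathbf U=\mathbf X_2-\mathbf X_1,\qquad \mathbf W=\mathbf E_1^\intercal G_2\mathbf X_1+\mathbf X_2^\intercal G_1^\intercal\mathbf E_2\in\mathbb F_q^{l\times l}.$$

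For a subspace $\mathcal C\subseteq\mathbb F_q^m$ of codimension $t$, let $\overline{\mathbf Y}$ be $\mathbf Y$ with each column reduced modulo $\mathcal C$. Put
$$\Delta(\mathcal C)=tl-H(\overline{\mathbf Y})\ge0 .$$

**Theorem 1 (Distributed computation of matrix products).** Let $q,m,l$ and the law of $(\mathbf A,\mathbf B)$ be arbitrary.

(i) The receiver can recover $(\mathbf E_1,\mathbf E_2,\mathbf U,\mathbf W)$, and from it $\mathbf D$, at the rates of Lemma 1 with $S_i=\mathbf E_i$ and $K=H(\mathbf U,\mathbf W\mid\mathbf E_1,\mathbf E_2)$.

(ii) For every self-orthogonal $\mathcal C$, the extended task is achievable whenever
$$R_1,R_2\ge H(\mathbf Y)+l^2,\qquad R_1+R_2\ge 2H(\mathbf Y)+2l^2+\Delta(\mathcal C).$$

*Proof.* **Encoding:** The pair $(\mathbf U,\mathbf W)$ equals
$$(\mathbf X_2,\ \mathbf X_2^\intercal G_1^\intercal\mathbf E_2)-(\mathbf X_1,\ -\mathbf E_1^\intercal G_2\mathbf X_1).$$
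The first term is a function of $\mathbf B$ and the second is a function of $\mathbf A$, so Lemma 1 applies.

**Decoding:** Since $G_1^\intercal G_2=0$,
$$\begin{aligned}\mathbf D&=\mathbf E_1^\intercal\mathbf E_2+\mathbf E_1^\intercal G_2\mathbf X_2+\mathbf X_1^\intercal G_1^\intercal\mathbf E_2\\&=\mathbf E_1^\intercal\mathbf E_2+\mathbf E_1^\intercal G_2\mathbf U-\mathbf U^\intercal G_1^\intercal\mathbf E_2+\mathbf W .\end{aligned}\tag{1}$$
This proves (i).

For (ii), let the columns of $G_1=G_2=G$ be a basis of $\mathcal C$, and use one complement for both sources. Then $\mathbf Y=(\mathbf E_2-\mathbf E_1)+G\mathbf U$. Thus $\mathbf E_2-\mathbf E_1$ represents $\overline{\mathbf Y}$, and $\mathbf Y$ is in bijection with $(\overline{\mathbf Y},\mathbf U)$. In particular, the receiver obtains $\mathbf Y$. Moreover,
$$H(\mathbf E_1|\mathbf E_2),\ H(\mathbf E_2|\mathbf E_1)\le H(\overline{\mathbf Y}),\qquad H(\mathbf E_1,\mathbf E_2)\le tl+H(\overline{\mathbf Y}),$$
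$$K\le H(\mathbf U\mid\overline{\mathbf Y})+l^2=H(\mathbf Y)-H(\overline{\mathbf Y})+l^2 .$$
Substituting these bounds in Lemma 1 gives (ii). ∎

The choice $G_1=[0;I]$, $G_2=[-I;0]$ gives the variables of [1, Theorem 3], up to sign. That theorem is stated with the maximum of the two chain-rule terms of $K$, where we have their sum. Remark 3 shows that the sum is needed in Theorem 1.

### B. Choosing the Self-Orthogonal Code

A self-orthogonal code has codimension at least $m/2$. Hence $\Delta(\mathcal C)$ can be small only if each column of $\mathbf Y$ has entropy about $m/2$ or more. We now show that a condition of this kind suffices.

**Lemma 2 (Smoothing by a self-orthogonal code).** Let $m\ge3$ and $t=\lfloor m/2\rfloor+1$, and let $\mathbf 1$ be the all-one vector. There is a random self-orthogonal $\mathcal C\subset\mathbb F_q^m$ of codimension $t$ such that, for every law $Q$ on $\mathbb F_q^m$ and $y\sim Q$,
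$$\mathbb E_{\mathcal C}\big[t-H(y\bmod\mathcal C)\big]\le\log_q\Big(\sum_{a\in\mathbb F_q}|\widehat Q(a\mathbf 1)|^2+q^{t+2}\max_yQ(y)\Big).\tag{2}$$

*Proof.* Let $\mathcal C'$ be self-orthogonal of dimension $j$, with $m-2j\ge3$. A complement of $\mathcal C'$ in $\mathcal C'^\perp$ has dimension at least three. By the Chevalley–Warning theorem it contains $v\ne0$ with $v\cdot v=0$, and $v$ extends $\mathcal C'$. Repeating this step gives a self-orthogonal $\mathcal C_0$ of codimension $t$. Put $\mathcal C=g\mathcal C_0$, where $g$ is uniform in the group of linear maps that preserve the dot product.

We claim that every $\xi\notin\mathbb F_q\mathbf 1$ has an orbit of size at least $q^{m-2}$.

*Even $q$.* If $\mathbf 1\cdot v=0$, then $v\cdot v=(\mathbf 1\cdot v)^2=0$. If also $\xi\cdot v\ne0$, the map $x\mapsto x+\frac{x\cdot v}{\xi\cdot v}v$ preserves the dot product and sends $\xi$ to $\xi+v$. There are $q^{m-1}-q^{m-2}\ge q^{m-2}$ such $v$.

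*Odd $q$.* On the affine hyperplane $\xi\cdot v=1$, the polynomial $v\cdot v$ is nonzero. Otherwise $\xi^\perp$ would be self-orthogonal of dimension $m-1>m/2$. By the Schwartz–Zippel lemma, at least $(1-2/q)q^{m-1}\ge q^{m-2}$ points of the hyperplane have $v\cdot v\neq0$. The reflection in such a $v$ sends $\xi$ to $\xi-2v/(v\cdot v)$. These images are distinct, since no two of the vectors $v$ are proportional.

The claim gives $\mathbb P(\xi\in\mathcal C^\perp)=\mathbb P(g^{-1}\xi\in\mathcal C_0^\perp)\le q^{t+2-m}$ for $\xi\notin\mathbb F_q\mathbf 1$. For fixed $\mathcal C$ and an independent copy $y'$ of $y$,
$$H(y\bmod\mathcal C)\ge-\log_q\mathbb P(y-y'\in\mathcal C)=t-\log_q\sum_{\xi\in\mathcal C^\perp}|\widehat Q(\xi)|^2 .$$
Now apply Jensen's inequality and use $\sum_\xi|\widehat Q(\xi)|^2=q^m\sum_yQ(y)^2\le q^m\max_yQ(y)$. ∎

**Proposition 1 (Noise with arbitrary dependence).** Let $m\ge3$ and let the source law be arbitrary. Suppose that
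$$\mathbb P\big(P_{\mathbf Y_j|\mathbf Y_{<j}}(\mathbf Y_j|\mathbf Y_{<j})>q^{-\tau}\big)\le\eta\qquad\text{for all }1\le j\le l.\tag{3}$$
Then some self-orthogonal $\mathcal C$ satisfies $\Delta(\mathcal C)\le l\big((m/2-\tau)^++\eta m+5\big)$.

*Proof.* Let $I_j$ be the indicator of the event in (3), and draw $\mathcal C$ as in Lemma 2. The chain rule and further conditioning give
$$\Delta(\mathcal C)\le\sum_j\big[t-H(\overline{\mathbf Y}_j\mid\mathbf Y_{<j},I_j)\big].$$
The outcomes with $I_j=1$ contribute at most $\eta m$ to the $j$-th term.

Fix a value of $\mathbf Y_{<j}$ under which $I_j=0$ has probability $\pi>0$. Given also $I_j=0$, every value of $\mathbf Y_j$ has probability at most $q^{-\tau}/\pi$. By (2) and $t\le m/2+1$, the corresponding contribution, averaged over $\mathcal C$, is at most
$$\pi\log_q\big(q+q^{t+2-\tau}/\pi\big)\le\pi\log_q(1/\pi)+4+(m/2-\tau)^+ .$$
Since $\pi\log_q(1/\pi)\le1$, the stated bound holds on average over $\mathcal C$, and hence for some $\mathcal C$. ∎

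**Theorem 2 (Achievable rates in the elementwise model).** For every $q$, $m\ge3$ and $l\ge1$, the extended task is achievable whenever
$$R_1,R_2\ge mlh+l^2,\qquad R_1+R_2\ge ml\big(h+\max\{h,\tfrac12\}\big)+2l^2+l\delta_m .$$
Here $\delta_m=O(\sqrt{m\log m})$. If $h>1/2$, then $\delta_m=O(e^{-cm})$ for some $c>0$.

*Proof.* By Theorem 1(ii), it suffices to find $\mathcal C$ with $\Delta(\mathcal C)\le ml(1/2-h)^++l\delta_m$. The columns of $\mathbf Y$ are independent, and $-\log_qP^{\otimes m}(\mathbf Y_j)$ is a sum of $m$ bounded i.i.d. terms of mean $h$. By Hoeffding's inequality, (3) holds with $\eta=1/m$ and $\tau=mh-O(\sqrt{m\log m})$. Proposition 1 gives the first estimate.

If $h>1/2$, take $\tau=m(h+1/2)/2$. The event in (3) then has an exponentially small probability $\eta$. Let $Q$ be the law of a column conditioned on the complement of this event. Then $\max_y Q(y)\le q^{-\tau}/(1-\eta)$, and $|\widehat Q(a\mathbf 1)|\le\rho^m+2\eta$ for $a\ne0$. Conditioning as in Proposition 1 and applying (2) gives
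$$\frac{\mathbb E\,\Delta(\mathcal C)}{l}\le\eta m+\log_q\Big(1+(q-1)(\rho^m+2\eta)^2+\frac{q^{t+2-\tau}}{1-\eta}\Big).$$
This is exponentially small, because $t-\tau\le1-m(h-1/2)/2$. ∎

### C. Strongly Correlated Sources

When the noise is very small, most rows of $\mathbf A$ and $\mathbf B$ agree. It is then cheaper to disclose the rows that differ.

**Proposition 2 (Small noise).** In the elementwise model, $R_+^\Sigma\le2mlh+2ml^2p+l^2$.

*Proof.* Represent each row $a\in\mathbb F_q^l$ by its indicator vector $e(a)\in\mathbb F_3^{q^l}$. The difference $e(b)-e(a)$ is zero if $a=b$, and determines $(a,b)$ otherwise. For corresponding rows $a_i,b_i$ of the sources, its entropy is at most
$$H(b_i-a_i)+l\,\mathbb P(a_i\ne b_i)\le lh+l^2p .$$
Convey all $m$ differences by Lemma 1 with constant $S_1,S_2$. Let the first encoder also send $\mathbf A^\intercal\mathbf A$, at rate $l^2$. The receiver obtains $\mathbf Y$ and
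$$\mathbf D=\mathbf A^\intercal\mathbf A+\sum_{i:\,a_i\ne b_i}a_i^\intercal(b_i-a_i).\qquad∎$$

**Remark 1 (Dot products).** For $l=1$ and odd $q$, the identity $2\,a\cdot b=a\cdot a+b\cdot b-y\cdot y$ gives $R_+^\Sigma\le2mh+2$ for every $h$. For $q=2$, the same identity for Hamming weights modulo 4 gives $2mh+4$. This use of polarization appears in [2, Prop. 2 and App. C]. For $l\ge2$, polarization yields only the symmetric part of $\mathbf D$.

## IV. Converses

We first compare Section III with a known lower bound. We then prove that, for the extended task, neither the threshold $1/2$ nor the term $2l^2$ can be improved. Last, we show that some restriction on the shape of the matrices is needed.

### A. Optimality Gap for the Matrix Product

**Lemma 3 (Han–Kobayashi [6, Lemmas 1–2]).** Let $(X_1,X_2)$ have full support on a finite product set. Suppose that the table of a function $f(x_1,x_2)$ has pairwise distinct rows and pairwise distinct columns. Then computing $f$ requires $R_1\ge H(X_1|X_2)$ and $R_2\ge H(X_2|X_1)$.

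The matrix product meets the condition on $f$, as noted in [1, Theorem 5]. For additive sources we therefore have
$$R_1,R_2\ge H(\mathbf Y).\tag{4}$$

**Corollary 1 (Optimal sum rate).** Let $q$ be any prime power and $m\ge3$.

(i) In the elementwise model with $h\ge1/2$,
$$2mlh\le R^\Sigma\le R^\Sigma_+\le2mlh+2l^2+l\delta_m .$$
Hence $R^\Sigma=(2h+o(1))ml$ for $l=o(m)$. The rate region lies inside the quadrant $R_1,R_2\ge mlh$ and contains the quadrant $R_1,R_2\ge mlh+l^2+l\delta_m/2$.

(ii) For additive sources that satisfy (3) with $\tau=m/2$,
$$0\le R^\Sigma-2H(\mathbf Y)\le2l^2+l(\eta m+5).$$

(iii) In the elementwise model with $l$ fixed,
$$1\le\limsup_{m\to\infty}\frac{R^\Sigma}{2mlh}\le1+\frac{l}{\log_q(1/p)} .$$

*Proof.* The lower bounds are (4). The upper bounds follow from Theorem 2 for (i), from Theorem 1 and Proposition 1 for (ii), and from Proposition 2 and $h\ge p\log_q(1/p)$ for (iii). ∎

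**Example 1 (Binary sources).** For $q=2$ and $p\le1/2$, the condition $h\ge1/2$ means $p\ge0.1100\ldots$. The table lists sum rates divided by $ml$, in the limit $l/m\to0$.

| Bound | Value | $p=0.05$ | $p=0.12$ |
|---|---|---|---|
| [1, Theorem 3] | $1+H(\mathrm{Bern}(2p(1-p)))$ | 1.453 | 1.744 |
| Slepian–Wolf | $1+h$ | 1.286 | 1.529 |
| [1, Prop. 9], as stated | $\max\{(1+3h)/2,\ 5/4\}$ | 1.250 | 1.294 |
| Theorem 2 | $h+\max\{h,1/2\}$ | 0.786 | 1.059 |
| Lower bound (4) | $2h$ | 0.573 | 1.059 |

**Remark 2 (Independent sources).** For independent uniform matrices, (4) gives $R^\Sigma=2ml$ for every $q$. The sum rate $2l^2$ asserted in [1, Cor. 5] is therefore not achievable when $m>l$. The proof there expresses the last $m-l$ rows through the first $l$ rows and treats the coefficients as constants. These coefficients are random, and the receiver does not know them.

### B. The Threshold for the Extended Task

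The next lemma is a variant of the orthogonality relations for time-frequency shifts. It plays the role, for arbitrary encoders, of the bound $\dim\mathcal C\le m/2$.

**Lemma 4.** Let $V=\mathbb F_q^r\times\mathbb F_q^r\times\mathbb F_q^{r'}$, with points $x=(x_1,x_2,x_3)$, and let $F,G:V\to\mathbb C$. Suppose that for each $(x_1,x_2)$, the function $F(x_1,x_2,\cdot)$ is nonzero on at most a fraction $\sigma$ of $\mathbb F_q^{r'}$. Then
$$\mathbb E_{z\in V}\big|\mathbb E_x\overline{G(x)}F(x+z)\chi(x_1\cdot z_2)\big|^2\le\sigma q^{-r}\|F\|^2\|G\|^2 .$$
The same bound holds with $x_2\cdot z_1$ in place of $x_1\cdot z_2$.

*Proof.* Let $\widetilde F(x_1,\xi,\zeta)=\mathbb E_{x_2,x_3}F(x)\chi(-\xi\cdot x_2-\zeta\cdot x_3)$, and define $\widetilde G$ likewise. After the substitution $\omega=\xi+x_1$, the inner average equals
$$\sum_{\omega,\zeta}\chi(\omega\cdot z_2+\zeta\cdot z_3)\,\mathbb E_{x_1}\overline{\widetilde G(x_1,\omega-x_1,\zeta)}\,\widetilde F(x_1+z_1,\omega-x_1,\zeta).$$
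By Parseval and Cauchy–Schwarz, its mean square over $(z_2,z_3)$ is at most
$$\sum_{\omega,\zeta}\mathbb E_{x_1}|\widetilde G(x_1,\omega-x_1,\zeta)|^2\cdot\mathbb E_{x_1}|\widetilde F(x_1+z_1,\omega-x_1,\zeta)|^2 .$$
Now average over $z_1$. The pair $(x_1+z_1,\omega-x_1)$ becomes uniform, so Parseval turns the second factor into
$$q^{-r}\,\mathbb E_{x_1,x_2}\big|\mathbb E_{x_3}F(x)\chi(-\zeta\cdot x_3)\big|^2\le q^{-r}\sigma\|F\|^2 .$$
The inequality is Cauchy–Schwarz on the support of $F(x_1,x_2,\cdot)$. The first factor sums to $\|G\|^2$. The last assertion follows by exchanging the first two coordinates. ∎

**Theorem 3 (Converse below the threshold).** Consider the elementwise model with $m\ge1$ and $l\ge2$. Put $\lambda=2\lfloor l/2\rfloor/l$ and $\psi(s)=\log_q\sum_{\xi\in\mathbb F_q}|\widehat P(\xi)|^s$. For every $s>1$,
$$\frac{R_+^\Sigma}{ml}\ge2h+\frac{2}{s+1}\Big(\lambda\big(\tfrac12-h\big)-\psi(s)\Big).\tag{5}$$
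If $h<1/2$, it follows that $R_+^\Sigma\ge(2h+\gamma)ml$, where $\gamma>0$ depends only on $q$ and $P$.

*Proof.* **Outline of the proof.** We first regularize the encoders. Correct decoding then forces a second moment $\Phi$ to be large, while Lemma 4 forces it to be small.

Let $N=nml$, $r=nm\lfloor l/2\rfloor$ and $r'=N-2r$. View $\mathbf A^n,\mathbf B^n,\mathbf Y^n$ as points $a,b,y$ of the space $V$ in Lemma 4, as follows. Pair the columns as $(1,2),(3,4),\dots$. The first coordinate collects the first column of each pair from all $n$ matrices, and the second coordinate collects the second columns. The third holds the unpaired column if $l$ is odd.

The scalar $\beta(a,b)=a_1\cdot b_2$ is a sum of entries of $\mathbf D^n$. So the receiver recovers $(y,\beta(a,b))$ with probability tending to one. Let $K_i\le q^N$ be the number of values taken by $M_i$, and fix $0<\epsilon<h/2$.

**Step 1: regularization.** Split the fibers of encoder $i$ into at most $2K_i$ *cells*, each of size at most $\lceil q^N/K_i\rceil\le2q^N/K_i$. Write $S$ for cells of the first encoder and $T$ for cells of the second. The receiver's estimates $y_{ST}$ and $\beta_{ST}$ depend only on the pair of cells.

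Put $\sigma=q^{-r'(h-2\epsilon)}$. A *slice* of a cell is the set of its points with given $(x_1,x_2)$. Call a slice *heavy* if it has more than $\sigma q^{r'}$ points. If $r'=0$, no slice is heavy.

If $r'>0$, consider the event that $a$ lies in a heavy slice, $y$ is decoded correctly, and $P^{\otimes r'}(y_3)\le q^{-r'(h-\epsilon)}$. Condition on $(b,a_1,a_2)$, which leaves the law of $y_3$ unchanged. There are at most $1/\sigma$ heavy slices over $(a_1,a_2)$. Each contains at most one point $a$ with correct decoding, namely $b-y_{ST}$. The event therefore has probability at most
$$\sigma^{-1}q^{-r'(h-\epsilon)}=q^{-r'\epsilon}\to0 .$$
The same argument applies to $b$, after conditioning on $(a,b_1,b_2)$.

Delete all heavy slices from the cells. Let $\mathcal G$ be the event that $a$ and $b$ lie in the remaining parts of their cells, both estimates are correct, and $P^{\otimes N}(y)\le q^{-N(h-\epsilon)}$. By the bound above and the law of large numbers, $\mathbb P(\mathcal G)\to1$.

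**Step 2: a lower bound on $\Phi$.** Define
$$\theta_{ST}(y)=\mathbb E_x1_S(x)1_T(x+y)\chi(\beta(x,x+y)),\qquad\Phi=\sum_{S,T}\sum_yP^{\otimes N}(y)|\theta_{ST}(y)|^2 .$$
Let $\sum'$ run over the pairs $(S,T)$ with $P^{\otimes N}(y_{ST})\le q^{-N(h-\epsilon)}$. The sum
$$\sum\nolimits'P^{\otimes N}(y_{ST})\,\chi(-\beta_{ST})\,\theta_{ST}(y_{ST})$$
is the expectation of a random variable that has modulus at most one and equals one on $\mathcal G$. Its modulus is thus at least $1/2$ for large $n$. It has at most $4K_1K_2$ terms, so Cauchy–Schwarz gives
$$\tfrac14\le4K_1K_2\,q^{-N(h-\epsilon)}\,\Phi .\tag{6}$$

**Step 3: an upper bound on $\Phi$.** For $z\in V$, put
$$F_z(x)=\chi(x_1\cdot z_2)\sum_S1_S(x)1_S(x+z),\qquad G_z(w)=\chi(z_1\cdot w_2)\sum_T1_T(w)1_T(w+z).$$
We have $\beta(x+z,w+z)-\beta(x,w)=x_1\cdot z_2+z_1\cdot w_2+z_1\cdot z_2$. Expanding the square in $\Phi$ therefore yields
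$$\Phi=\mathbb E_z\,\chi(z_1\cdot z_2)\sum_yP^{\otimes N}(y)\,\mathbb E_xF_z(x)G_z(x+y).$$
Define
$$\alpha_1(\xi)=\mathbb E_z|\mathbb E_xF_z(x)\chi(\xi\cdot x)|^2,\qquad\alpha_2(\xi)=\mathbb E_z|\mathbb E_wG_z(w)\chi(-\xi\cdot w)|^2,$$
and $\mu=\sqrt{\alpha_1\alpha_2}$. Fourier expansion of $G_z$, followed by Cauchy–Schwarz in $z$, gives
$$\Phi\le\sum_{\xi\in V}\big|\widehat{P^{\otimes N}}(\xi)\big|\,\mu(\xi).$$

We bound $\mu$ in two ways. First, the cells are disjoint, so Parseval gives
$$\sum_\xi\alpha_1(\xi)=\mathbb E_z\|F_z\|^2=\sum_S(|S|/q^N)^2\le2/K_1 .$$
Likewise $\sum_\xi\alpha_2(\xi)\le2/K_2$. Hence $\sum_\xi\mu(\xi)\le2/\sqrt{K_1K_2}$.

Second, apply Lemma 4 with $F=1_S$ and $\overline{G(x)}=1_S(x)\chi(\xi\cdot x)$. The triangle inequality for the $L^2$ norm in $z$ gives
$$\sqrt{\alpha_1(\xi)}\le\sum_S\sqrt{\sigma q^{-r}}\,\|1_S\|^2\le\sqrt{\sigma q^{-r}} .$$
The same holds for $\alpha_2$, so $\mu(\xi)\le\sigma q^{-r}$ for every $\xi$.

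Since $\sum_\xi|\widehat{P^{\otimes N}}(\xi)|^s=q^{N\psi(s)}$, Hölder's inequality gives
$$\Phi\le\Big(\sum_\xi|\widehat{P^{\otimes N}}|^s\mu\Big)^{1/s}\Big(\sum_\xi\mu\Big)^{1-1/s}\le\big(q^{N\psi(s)}\sigma q^{-r}\big)^{1/s}\Big(\frac{2}{\sqrt{K_1K_2}}\Big)^{1-1/s}.\tag{7}$$

**Step 4: comparison.** Combining (6) and (7), we get
$$\frac{s+1}{2}\log_q(K_1K_2)\ge sN(h-\epsilon)+r+r'(h-2\epsilon)-N\psi(s)-s\log_q32 .$$
Here $r+r'h=N\big(h+\lambda(1/2-h)\big)$. Divide by $N$, let $n\to\infty$, and then let $\epsilon\to0$. This gives (5).

Finally, $\lambda\ge2/3$, and $\psi(s)\le\log_q(1+(q-1)\rho^s)\to0$ as $s\to\infty$. For $h<1/2$, a large $s$ depending only on $q$ and $P$ gives the last assertion. ∎

### C. The Additive Term for the Extended Task

**Theorem 4 (Necessity of the term $2l^2$).** Consider the elementwise model with $l$ fixed, and suppose that $\widehat P(\xi)\ne0$ for all $\xi$. Then
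$$R_+^\Sigma\ge2mlh+2l^2-O(1/m).$$

The hypothesis holds for all binary sources with $p\ne1/2$, and for all non-uniform $q$-ary symmetric noise.

*Proof.* Let $(R_1,R_2)$ be achievable for the extended task. We may assume $R_1+R_2\le2mlh+2l^2$. By (4), each rate is then at most $mlh+2l^2$. We show that $R_2\ge mlh+l^2-O(1/m)$. The bound on $R_1$ follows by exchanging the sources, which transposes $\mathbf D$ and negates $\mathbf Y$.

**Step 1: reduction to one pair of matrices.** Put $J_i=(M_1,\mathbf D^{i-1},(\mathbf Y(j))_{j\ne i})$. Then $\mathbf Y(i)$ is independent of $(J_i,\mathbf A(i))$. By Fano's inequality and the independence of $M_1$ and $\mathbf Y^n$,
$$nR_2+o(n)\ge H(\mathbf Y^n,\mathbf D^n\mid M_1)=nmlh+\sum_iH(\mathbf D(i)\mid J_i,\mathbf Y(i)).$$
Fano's inequality also gives $H(\mathbf A^n|M_1,\mathbf B^n)=H(\mathbf Y^n|M_1,\mathbf B^n)=o(n)$. Hence $H(M_1|\mathbf B^n)\ge nmlh-o(n)$, and so $I(M_1;\mathbf B^n)\le2nl^2+o(n)$.

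Let $\widetilde{\mathbf B}^n$ be $\mathbf A^n$ plus a fresh, independent copy of the noise. The matrices $\widetilde{\mathbf B}(i)$ are mutually independent, and $\mathbf Y^n$ is independent of $(M_1,\widetilde{\mathbf B}^n)$. Therefore
$$\begin{aligned}\sum_iI(J_i;\mathbf B(i))&=\sum_iI(J_i;\widetilde{\mathbf B}(i))\le I(M_1,\mathbf Y^n,\mathbf D^n;\widetilde{\mathbf B}^n)\\&\le I(M_1;\widetilde{\mathbf B}^n)+nl^2\le3nl^2+o(n).\end{aligned}$$
Take $J=(i,J_i)$ with $i$ uniform and $n$ large. It remains to prove the following uniformly in $J$: if $\mathbf Y$ is independent of $(J,\mathbf A)$ and $I(J;\mathbf B)\le4l^2$, then
$$H(\mathbf D\mid J,\mathbf Y)\ge l^2-O(1/m).\tag{8}$$

**Step 2: two samples of $\mathbf A$ given $J$ are far apart.** Given $J$, draw $\mathbf A'$ from the conditional law of $\mathbf A$, independently of $(\mathbf A,\mathbf Y)$. Fix $v\in\mathbb F_q^l\setminus\{0\}$ and let
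$$\eta_v=\mathbb P\big(\mathrm{wt}((\mathbf A-\mathbf A')v)\le\sqrt m\big).$$
The entries of $\mathbf Yv$ are i.i.d., with Fourier coefficients $\prod_j\widehat P(v_j\xi)\ne0$. Their entropy is thus less than one. So for some $c>0$ and all large $m$, a set of size at most $q^{(1-2c)m}$ contains $\mathbf Yv$ with probability at least $1/2$. Let $\mathcal T$ be the Hamming neighborhood of this set of radius $\sqrt m$. For large $m$ we have $|\mathcal T|\le q^{(1-c)m}$.

The event $(\mathbf B-\mathbf A')v\in\mathcal T$ has probability at least $\eta_v/2$. If $\mathbf B$ and $\mathbf A'$ were independent, its probability would be at most $q^{-cm}$, since $\mathbf Bv$ is uniform. Data processing for relative entropy gives
$$\tfrac12\eta_v\,cm-1\le I(\mathbf A';\mathbf B)\le I(J;\mathbf B)\le4l^2 .$$
Thus $\eta_v=O(1/m)$. By a union bound, outside an event of probability $O(1/m)$, every $v\ne0$ has $\mathrm{wt}((\mathbf A-\mathbf A')v)>\sqrt m$.

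**Step 3: collision probability.** Fix $(\mathbf A,\mathbf A')$ outside this event. By Fourier inversion, each value of $(\mathbf A-\mathbf A')^\intercal\mathbf Y_j$ has probability at most
$$q^{-l}\sum_v\rho^{\mathrm{wt}((\mathbf A-\mathbf A')v)}\le q^{-l}+\rho^{\sqrt m}.$$
The equation $\mathbf A^\intercal(\mathbf A+\mathbf Y)=\mathbf A'^\intercal(\mathbf A'+\mathbf Y)$ prescribes this value for each of the $l$ independent columns. Its overall probability is therefore at most
$$(q^{-l}+\rho^{\sqrt m})^l+O(1/m)=q^{-l^2}+O(1/m).$$
This probability equals $\mathbb E\sum_d\mathbb P(\mathbf D=d\mid J,\mathbf Y)^2$. By Jensen's inequality, $H(\mathbf D|J,\mathbf Y)$ is at least its negative logarithm, which proves (8). ∎

**Corollary 2 (Optimal sum rate for the extended task).** Consider the elementwise model as $m\to\infty$.

(i) For $2\le l=o(m)$, the ratio $R_+^\Sigma/(2mlh)$ tends to one if and only if $h\ge1/2$.

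(ii) If $l$ is fixed, $h>1/2$ and $\widehat P$ has no zero, then $R_+^\Sigma=2mlh+2l^2+O(1/m)$.

*Proof.* Combine Corollary 1(i) with Theorem 3 for (i), and with Theorem 4 for (ii). ∎

**Remark 3.** Suppose that $K$ in Theorem 1(i) could be replaced by the larger of $H(\mathbf U|\mathbf E_1,\mathbf E_2)$ and $H(\mathbf W|\mathbf E_1,\mathbf E_2,\mathbf U)$. In the setting of Corollary 2(ii), we have $H(\mathbf Y)-H(\overline{\mathbf Y})\ge l(mh-t)>l^2$ for large $m$. The proofs of Theorems 1 and 2 would then give $R_+^\Sigma\le2mlh+o(1)$, contradicting Theorem 4.

### D. Wide Matrices

**Proposition 3 (No first-order gain for wide matrices).** In the elementwise model with $m\le l$,
$$ml(1+h)-m^2-4ml\,q^{m-l}\le R^\Sigma\le ml(1+h).$$

*Proof.* The upper bound is $H(\mathbf A,\mathbf B)$. For the lower bound, Fano's inequality gives
$$R^\Sigma\ge H(\mathbf D)=H(\mathbf A,\mathbf B)-H(\mathbf A,\mathbf B\mid\mathbf D).$$
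The matrix $\mathbf D$ has rank $m$ exactly when both factors do. A union bound over row dependencies shows that this fails with probability at most $2q^{m-l}$. A matrix of rank $m$ has $|\mathrm{GL}_m(\mathbb F_q)|\le q^{m^2}$ factorizations of the form $\mathbf A^\intercal\mathbf B$. Hence $H(\mathbf A,\mathbf B|\mathbf D)\le m^2+2q^{m-l}\cdot2ml$. ∎

Slepian–Wolf coding is thus first-order optimal for $m=o(l)$. Every first-order improvement on it, including the one stated in [1, Prop. 9], needs a restriction on the dimensions.

## V. Conclusions

In the elementwise model with $h\ge1/2$ and $l=o(m)$, computing $\mathbf A^\intercal\mathbf B$ costs the same, to first order, as computing $\mathbf B-\mathbf A$. This holds over every finite field. The scheme applies Ahlswede–Han coding along a self-orthogonal code that makes the syndrome of the noise nearly uniform. When the difference is also required, the threshold $1/2$ is exact for $l\ge2$, and the additive term $2l^2$ is exact under the conditions of Corollary 2(ii).

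Two questions remain open. For $h<1/2$ and $2\le l=o(m)$, the normalized rate $R^\Sigma/(ml)$ lies between $2h$ and $\min\{h+1/2,\ 2h+2lp\}+o(1)$. Theorem 3 does not raise this lower bound, because its proof uses the receiver's knowledge of $\mathbf Y$. The other question is the optimal rate when $l$ is proportional to $m$, between the regimes of Corollary 1 and Proposition 3.
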